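# Signed Splitting Can Grow Forever: A Nearly Sharp Sample-Size Threshold for Steepest Architecture Descent with Even Activations

Claude

*Autonomous unpublished manuscript*

## Abstract

Signed splitting steepest descent (S3D) of Wu et al. grows a network by splitting neurons into copies with positive and negative weights. Its convergence guarantee covers at most $d(d+1)/2$ samples in dimension $d$. We show that the guarantee cannot be extended by more than $d$ samples. We work in its own setting: one hidden layer, square loss, one split per round, and output weights that change only through splitting.

Let $d\ge3$, and take a smooth, even, non-polynomial activation with nonzero second and fourth derivatives at zero, such as the Gaussian. For every $n\ge(d+1)(d+2)/2$ we construct an open set of datasets on which zero loss is attainable but S3D fails. Started from a locally optimal single neuron, and retrained to a local minimum by any continuous descent method after each steepest split, it runs forever and removes an arbitrarily small fraction of the loss. This holds for binary, triplet and quartet splittings and every signed weight budget. Conversely, if $|\sigma''|$ is bounded below and $\sigma'',\sigma'''$ are bounded, S3D with an explicit step size converges to zero loss for almost all datasets with $n\le d(d+1)/2$.

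## 1 Introduction

Growing a network during training is attractive only if the added neurons lead somewhere. Splitting steepest descent (S2D) [2] replaces a neuron by positively weighted copies, and it stops once every *splitting matrix* is positive semidefinite. Wu et al. [1] removed this obstacle by allowing negative weights. Their method, S3D, decreases the loss whenever some splitting matrix is nonzero.

They also proved convergence to zero training loss, assuming that the matrices $x_\ell x_\ell^\top$ built from the inputs are linearly independent. This requires $n\le d(d+1)/2$. One might expect the assumption to be a mere convenience. To halt S3D, all entries of all splitting matrices must vanish at a local minimum, and a small change of the data should destroy such a coincidence.

This work shows that S3D can fail without ever halting, and that the failure survives perturbation of the data. In our examples a single positive neuron is always the steepest one to split. Each split multiplies its weight by a constant, and this keeps its splitting matrix bounded away from zero. The actual gains are summable, so the width tends to infinity while the loss barely moves.

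The examples exist as soon as $n$ exceeds the range of [1] by $d+1$. For larger $n$, they also arise from random inputs with a radial polynomial target. They do not depend on the step sizes or the optimizer, provided that training follows a continuous descent path to a local minimum.

## 2 Background: Signed Splitting Steepest Descent

For a distribution of $(x,y)\in\mathbb R^d\times\mathbb R$, usually the empirical distribution of $n$ samples, let

$$
f(x)=\sum_iw_i\sigma(\theta_i^\top x),\qquad L=\tfrac12\mathbb E[(f(x)-y)^2].
$$

The splitting matrix of neuron $i$ is

$$
S_i=w_i\,\mathbb E[(f(x)-y)\,\sigma''(\theta_i^\top x)\,xx^\top].
$$

Denote its extreme eigenvalues by $\lambda_{\min},\lambda_{\max}$, with unit eigenvectors $v_{\min},v_{\max}$. For a weight budget $c>1$, put

$$
p=\frac{c+1}2,\qquad q=\frac{c-1}2,\qquad k=\frac qp\in(0,1).
$$

The schemes of [1] are listed below. The weights multiply $w_i$, and the displacements multiply a step size $\epsilon$. The loss changes by $\frac{\epsilon^2}2G+O(\epsilon^3)$.

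| Scheme | Weights | Displacements | $G$ |
|---|---|---|---|
| Positive binary | $\frac12,\frac12$ | $\pm v_{\min}$ | $\lambda_{\min}$ |
| Negative binary | $p,-q$ | $kv_{\max},\ v_{\max}$ | $-k\lambda_{\max}$ |
| Positive triplet | $\frac p2,\frac p2,-q$ | $\pm v_{\min},\ 0$ | $p\lambda_{\min}$ |
| Negative triplet | $p,-\frac q2,-\frac q2$ | $0,\ \pm v_{\max}$ | $-q\lambda_{\max}$ |
| Quartet | $\frac p2,\frac p2,-\frac q2,-\frac q2$ | $\pm v_{\min},\ \pm v_{\max}$ | $p\lambda_{\min}-q\lambda_{\max}$ |

The variants $m=2$ and $m=3$ use the better binary and the better triplet scheme, respectively. As in [1], the variant $m=4$ uses the quartet when $S_i$ is indefinite and reduces to a triplet otherwise. With $\lambda^+=\max(\lambda_{\max},0)$ and $\lambda^-=\max(-\lambda_{\min},0)$, the resulting values $G_m\le0$ satisfy

$$
|G_2|=\max(\lambda^-,k\lambda^+),\qquad |G_3|=p|G_2|,\qquad |G_4|=p(\lambda^-+k\lambda^+).\tag{1}
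$$

**Algorithm.** Start from one neuron of weight $1$. In each round, split a neuron with the largest $|G_m|$, and then train the $\theta_i$ with the $w_i$ fixed. Write $L_t$ for the loss after round $t$. The analysis in [1] likewise splits one neuron per round and freezes the output weights.

**Known guarantee.** Suppose that $m\ge3$, $c\ge3$, and the $x_\ell x_\ell^\top$ are linearly independent. Suppose also that, along the run, $|\sigma''|$ is bounded below and the third derivatives of $L$ are bounded. Then [1] reaches loss $\eta$ with $O((n/(d\eta))^{3/2})$ neurons.

## 3 Main Results: Growth without Convergence

**Assumption 3.1.** The activation is $\sigma(z)=\psi(z^2)$, where $\psi$ is smooth on $[0,\infty)$, is not a polynomial, and satisfies $\psi'(0)\psi''(0)\ne0$.

Examples are $e^{-z^2/2}$, $\cos z$, $\cosh z$ and $z^2+e^{-z^2/2}$.

**Definition 3.2.** A run of S3D is a *descent run* if every round satisfies two conditions.

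1. The round ends at a point where the gradient of $L$ in $\theta$ vanishes and its Hessian is positive semidefinite, for example at a local minimum.
2. This point is joined to the split network with $\epsilon=0$ by a continuous path on which $L$ never exceeds its value at the start of the round.

Let $L_\infty$ be the least loss of a function of the form $\sigma(0)+x^\top Qx$.

**Theorem 3.3 (Infinite Growth on an Open Set).** *Suppose Assumption 3.1 holds. Let $d\ge3$, $c>1$, $m\in\{2,3,4\}$ and $\delta\in(0,1)$. For every $n\ge(d+1)(d+2)/2$ there is a nonempty open set of datasets, each of which can be fitted exactly by $n$ neurons and has the following properties.*

*(i) The neuron $\theta=0$ of weight $1$ is a strict local minimum in $\theta$. Every finite descent run started there can be continued.*

*(ii) In every such run, after round $t$ there is exactly one positive neuron. It has weight $p^t$ and is the unique steepest neuron. Its splitting matrix is positive definite, with largest eigenvalue at least a constant $\rho_0>0$.*

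*(iii) There is a constant $C$ such that, in every such run and for all $t$,*

$$
0<(1-\delta)L_0\le L_\infty\le L_t\le L_\infty+Cp^{-t}.
$$

*If $\sigma'(z)\ne0$ for all $z\neq0$, then for any given $B$ the open set can be chosen so that gradient flow on one neuron of weight $1$ converges to $\theta=0$ from every $\|\theta\|\le B$.*

By (ii), a sufficiently small stopping threshold on the splitting matrices is never triggered. By (iii), no width is enough to reduce the loss by more than the fraction $\delta$. The same failure occurs on random data.

**Theorem 3.4 (Random Inputs).** *Fix $\sigma,d,c,m,\delta$ as above, and draw the inputs independently and uniformly from the unit ball. There is a target $y=\sigma(0)+c_1\|x\|^2+c_2\|x\|^4$ such that, almost surely for all large $n$, the sample can be fitted exactly and satisfies (i)–(iii).*

The diverging weights in these examples also violate the third-derivative bound assumed in [1]. The next result, a modification of the proof in [1], shows that this bound is not needed below the threshold. Let $W=\max_i|w_i|$, and let $G$ be the value of the chosen split. Take the step size

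$$
\epsilon=\epsilon_*\min\left\{\frac{|G|}{W\sqrt L},\ \frac{\sqrt{|G|}}W\right\}.\tag{2}
$$

**Theorem 3.5 (Convergence below the Threshold).** *Suppose $\sigma\in C^3$ has bounded second and third derivatives. Let $c>1$ and $m\in\{2,3,4\}$, and let $\epsilon_*>0$ be small enough in terms of $\sigma$, $c$ and $\max_\ell\|x_\ell\|$. Then, on any dataset, no step up to (2) increases the loss.*

*Suppose also that $\inf|\sigma''|>0$, that the $x_\ell x_\ell^\top$ are linearly independent, and that training never increases the loss. Then step size (2) gives $L_t\to0$. The convergence is geometric when $m\ge3$ and $c\ge3$.*

The activation $z^2+e^{-z^2/2}$ satisfies the hypotheses of both Theorem 3.3 and Theorem 3.5. For this activation and $d\ge3$, descent runs with step size (2) behave as follows.

| Sample size | Behaviour |
|---|---|
| $n\le\frac{d(d+1)}2$ | $L_t\to0$ for almost every dataset |
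| $n\ge\frac{d(d+1)}2+d+1$ | $L_t\ge(1-\delta)L_0>0$ for all $t$, on an open set of datasets |

**How the trap works.** Near $\theta=0$, a neuron is a constant plus a rank-one quadratic form plus a small quartic term. Our labels contain a small quadratic part, which the negative neurons fit, and a larger residual orthogonal to all quadratic forms.

The quartic terms of the negative neurons correlate with this residual in the wrong direction. They therefore act as a penalty, which shrinks as the neurons become heavier and move closer to the origin. Splitting the positive neuron supplies more negative weight, and all it achieves is a smaller penalty. The proof shows that this split is nevertheless the steepest one in every round.

**Remark (softplus, GELU and SiLU).** Each of these activations equals $z/2$ plus a function satisfying Assumption 3.1. Suppose the network has a trainable linear skip term and the data law is invariant under $(x,y)\mapsto(-x,y)$. Then $L$ is the loss of the even part plus $\frac12\mathbb E(u^\top x)^2$, where $u$ is the total linear coefficient. Every round ends with $u=0$, so a descent run induces one for the even part. Theorem A.1 below therefore gives (ii) and (iii) for the symmetric laws that it covers. These include the population law in Theorem 3.4.

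## 4 Related Works

The effect of duplicating a neuron on a local minimum was first analyzed by Fukumizu and Amari [3]. Zhang et al. [4] gave a necessary condition for a critical point never to become a strict saddle under widening. Ding et al. [5] classified the resulting plateaus when the splitting matrix is definite or indefinite. These results concern widening at a given point. In our examples every local minimum of the run is escaped by the next split, and only the infinite sequence fails.

Ding et al. [6] constructed suboptimal local minima of arbitrary width for smooth activations. Their construction uses the same sample size, $n>d(d+3)/2$, and a measure-zero set of labels. For sigmoid networks with one-dimensional inputs they also obtain a set of labels of positive measure. Venturi et al. [7] constructed spurious valleys using adversarial distributions. Neither work follows a growth algorithm. Our result controls every descent run of S3D, through all widths, on one open set of datasets.

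Martinelli et al. [8] found *channels to infinity* in networks of fixed width, along which opposite output weights diverge and the network approaches a derivative of the activation. Our limit is of this kind, but it is driven by the splitting rule. Greedy methods that may insert a neuron anywhere do have convergence guarantees [9].

Two ingredients of the proof come from elsewhere. The inverse in Appendix B adapts a formula of Criscitiello et al. [10] for Euclidean distance matrices. The sign condition in (D2) is cross-positivity, in the sense of Schneider and Vidyasagar [11], of the operator $-K$.

## 5 Conclusion

Signed splitting escapes every local minimum with a nonzero splitting matrix, but this does not make it converge. For smooth even activations, the sample-size restriction in the guarantee of [1] is necessary up to an additive $d$. Our results leave open the $d$ intermediate sample sizes, and they do not cover trained output weights, biases, or several splits per round. It would be useful to know whether a different rule for choosing the neuron restores convergence for every $n$.

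## A Derivation of the Trap

### A.1 A General Statement

Matrix norms and inner products are Frobenius unless stated otherwise. The weights always sum to $1$. Subtracting $\psi(0)$ from $\sigma$ and $y$, and dividing both by $\psi'(0)$, therefore only multiplies $L$ and all $S_i$ by a positive constant. So we may assume

$$
\psi(u)=u+\chi(u),\qquad \chi(u)=bu^2+O(u^3),\qquad b\ne0.
$$

A *design* is a law of $(x,\zeta)\in\mathbb R^d\times\mathbb R$ with bounded support and the following two properties. Write $\mu=\mathbb E\|x\|^4$, and define $H(X)=\mathbb E[(x^\top Xx)xx^\top]$ on symmetric matrices.

**(D1)** For all $v$, $\ \mathbb E[\zeta(v^\top x)^2]=0$ and $\mathbb E[\zeta(v^\top x)^4]=\|v\|^4$.

**(D2)** $H$ is invertible and $H^{-1}(X)=K(X)+\gamma\operatorname{tr}(X)I$, where $0\le\gamma\mu\le\frac13$. The operator $K$ is positive semidefinite, and $\langle X,K(Y)\rangle\le0$ whenever $X,Y\succeq0$ and $XY=0$.

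Let $h$ be the least eigenvalue of $H$, and put $\|X\|_H^2=\langle X,H(X)\rangle$. Then $\mu=\|I\|_H^2\ge hd$, and $K$ has operator norm at most $1/h$. Set

$$
\omega=\frac h{12\sqrt d},\qquad \beta_0=\frac{\omega^2}{3\mu(1+2/q)}\le\frac h{432d^2}.
$$

Let $\mathcal D_{\beta,\tau}$ be the law of $(x,y)$ with

$$
y=-\tau\|x\|^2+\frac\beta{2b}\zeta.
$$

Fix a closed ball $\mathcal B$ whose interior contains the supports of these laws for all $0<\beta\le\beta_0$ and $0<\tau\le1$.

**Theorem A.1.** *Fix $\sigma,d,c,m,\delta$ as in Theorem 3.3, a design, and $\beta\in(0,\beta_0]$. For every sufficiently small $\tau>0$, properties (i)–(iii) hold for all laws on $\mathcal B$ in some weak neighbourhood of $\mathcal D_{\beta,\tau}$.*

For a nearby law $\mathcal D$, let $H_{\mathcal D}$ be the analogue of $H$, and define

$$
M^*=-H_{\mathcal D}^{-1}\mathbb E[y\,xx^\top],\qquad r=-y-x^\top M^*x.
$$

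Then $\mathbb E[r\,xx^\top]=0$ and $L_\infty=\frac12\mathbb Er^2$. At $\mathcal D_{\beta,\tau}$ itself, $M^*=\tau I$ and $r=-\beta\zeta/(2b)$.

All these moments are weakly continuous on $\mathcal B$. It therefore suffices to prove (i)–(iii) eventually along any sequence of laws on $\mathcal B$ for which

$$
\tau\to0,\qquad H_{\mathcal D}\to H,\qquad M^*/\tau\to I,\qquad b\,\mathbb E[r(v^\top x)^4]\to-\frac\beta2\|v\|^4\ \text{ for all }v.\tag{3}
$$

Below, $O(\cdot)$ and $o(\cdot)$ refer to this sequence, with $\beta$ fixed. They are **uniform over runs, rounds and neurons**, and every claim is made for sufficiently late terms of the sequence. The initial network is $f=0$, so

$$
L_0-L_\infty=(\tfrac12+o(1))\mu\tau^2.\tag{4}
$$

By (3) and Cauchy–Schwarz, $L_\infty$ is bounded away from zero.

### A.2 A Barrier Independent of the Width

Consider a network with one positive neuron $(s,\theta_0)$ and any number of negative neurons $(-a_j,\theta_j)$, where $a_j\ge q/2$ and $s=1+\sum_ja_j$. Put $U_i=\theta_i\theta_i^\top$ and

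$$
M=\sum_ja_jU_j-sU_0,\qquad \Delta=M^*-M,
$$

$$
V=\sum_ja_j\|U_j-U_0\|^2,\qquad Z=\|\Delta\|^2+\|U_0\|^2+V.
$$

Then $f=-x^\top Mx+N(x)$, where $N(x)=s\chi(x^\top U_0x)-\sum_ja_j\chi(x^\top U_jx)$. The error is $e=f-y=r+x^\top\Delta x+N$, and

$$
L-L_\infty=\mathbb E[rN]+\tfrac12\mathbb E(x^\top\Delta x+N)^2.\tag{5}
$$

**Lemma A.2 (Barrier).** *If $Z\le\tau$, then $N=O(Z+\tau\|U_0\|)$ on the support, and*

$$
L-L_\infty\ge\tfrac18\|\Delta\|_H^2+\tfrac\beta5(\|U_0\|^2+V)+\beta\tau\|U_0\|.\tag{6}
$$

*Proof.* For a function $F$ with $F(0)=0$, let $B_F(U)=F(U)-F(U_0)-\langle\nabla F(U_0),U-U_0\rangle$. Since $\sum_ja_j(U_j-U_0)=M+U_0$,

$$
sF(U_0)-\sum_ja_jF(U_j)=-\langle\nabla F(U_0),M\rangle-B_F(0)-\sum_ja_jB_F(U_j).\tag{7}
$$

All $U_i$ are $O(\sqrt\tau)$, because $a_j\ge q/2$. Taking $F(U)=\chi(x^\top Ux)$ gives

$$
N=O(\|U_0\|\|M\|+\|U_0\|^2+V)=O(Z+\tau\|U_0\|).
$$

In particular, $N^2=o(Z)$.

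Next take $F(U)=\mathbb E[r\chi(x^\top Ux)]$, so that the left side of (7) is $\mathbb E[rN]$. We have $\nabla F(0)=0$. Polarizing (3) shows that, at positive semidefinite $U=O(\sqrt\tau)$, the Hessian of $F$ is the operator

$$
X\mapsto-\tfrac\beta3\big(2X+\operatorname{tr}(X)I\big),
$$

up to an error $o(1)$. Since $\operatorname{tr}U_0=\|U_0\|$, it follows that

$$
-B_F(U)\ge(\tfrac\beta3-o(1))\|U-U_0\|^2,\qquad -\langle\nabla F(U_0),M^*\rangle\ge\beta\tau\|U_0\|,
$$

$$
|\langle\nabla F(U_0),\Delta\rangle|\le\beta d\|U_0\|\|\Delta\|\le\tfrac\beta8\|U_0\|^2+\tfrac1{12}\|\Delta\|_H^2.
$$

The last step uses $2\beta d^2\le h/12$. Finally,

$$
\tfrac12\mathbb E(x^\top\Delta x+N)^2\ge\tfrac14\|\Delta\|_H^2-o(Z).
$$

Substitute these bounds into (5). Since $\frac14-\frac1{12}>\frac18$ and $\frac13-\frac18>\frac15$, we obtain (6). ∎

Call such a network *trapped* if $Z\le\tau$ and $L\le L_0$. The initial network is trapped. By (4) and (6), every trapped network satisfies

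$$
\|\Delta\|_H^2\le(4+o(1))\mu\tau^2,\qquad \|U_0\|^2+V\le3\mu\tau^2/\beta.\tag{8}
$$

Thus $Z=O(\tau^2)<\tau$, so a continuous path with $L\le L_0$ cannot leave the trapped set. A negative split of neuron $0$ with $\epsilon=0$ changes neither $Z$ nor $L$. **A descent run therefore stays trapped as long as it makes only negative splits of neuron $0$.**

In the trapped set, $N=O(\tau^2)$ and $e=r+O(\tau)$. Also, by (8) and the choice of $\beta_0$,

$$
\|\theta_i\|^2\le\sqrt{(1+2/q)(\|U_0\|^2+V)}\le\omega\tau/\beta.\tag{9}
$$

### A.3 The Rescaled Stationarity Equations

For a trapped stationary network, let $R=\mathbb E[e\,xx^\top]$ and define

$$
\kappa=\frac\beta s,\qquad A=\frac R{\kappa\tau},\qquad z_i=\sqrt{\frac s\tau}\,\theta_i,\qquad \alpha_j=\frac{a_j}s,
$$

$$
\widehat M=\frac M\tau=\sum_j\alpha_jz_jz_j^\top-z_0z_0^\top.
$$

Here $\sum_j\alpha_j<1$, and (9) says that $\kappa\|z_i\|^2\le\omega$. From $R=H_{\mathcal D}(\Delta)+\mathbb E[Nxx^\top]$ we get

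$$
\kappa A=H(I-\widehat M)+o(1).\tag{10}
$$

Hold $e$ fixed and put $g(\theta)=\mathbb E[e\,\sigma(\theta^\top x)]$. Then $\nabla_{\theta_i}L=w_i\nabla g(\theta_i)$ and $S_i=w_i\nabla^2g(\theta_i)$. For $\|\theta\|^2=O(\tau)$, the limits (3) and $e=r+O(\tau)$ give

$$
\tfrac12\nabla g=R\theta-\beta\|\theta\|^2\theta+o(\|\theta\|^3),
$$

$$
\tfrac12\nabla^2g=R-\beta(\|\theta\|^2I+2\theta\theta^\top)+o(\|\theta\|^2).
$$

Consequently,

$$
Az_i=\|z_i\|^2z_i+o(\|z_i\|^3),\tag{11}
$$

$$
\frac{S_i}{2\beta\tau}=\frac{w_i}s\Big(A-\|z_i\|^2I-2z_iz_i^\top+o(\|z_i\|^2)\Big).\tag{12}
$$

The next lemma treats these equations without their error terms. It covers all widths at once, since $\kappa=0$ is allowed.

**Lemma A.3 (Limit Problem).** *Let $0\le\kappa\le\beta$, let $A$ be symmetric, and let $\nu$ be a compactly supported nonnegative measure of mass at most $1$. Suppose that every $z\in\operatorname{supp}\nu\cup\{z_0\}$ satisfies $Az=\|z\|^2z$ and $\kappa\|z\|^2\le\omega$. Suppose that $\widehat M=\int zz^\top d\nu-z_0z_0^\top$ satisfies*

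$$
\kappa A=H(I-\widehat M),\qquad \|I-\widehat M\|_H\le2\sqrt\mu.
$$

*Then $A\succ0$ and $z_0=0$. Moreover, $\Lambda=\lambda_{\max}(A)$ satisfies $\Lambda\ge\frac14$, $\Lambda\ge\operatorname{tr}\widehat M$ and $\kappa\Lambda\le2\mu$.*

*Proof.* By Cauchy–Schwarz, $\kappa\operatorname{tr}A=\langle I,H(I-\widehat M)\rangle\le2\mu$. So (D2) gives

$$
\kappa K(A)=\xi I-\widehat M,\qquad \xi=1-\gamma\kappa\operatorname{tr}A\ge\tfrac13.
$$

Write $A=A_+-A_-$ for the decomposition into positive and negative parts. Every nonzero $z$ is an eigenvector with a positive eigenvalue, so $\langle A_-,\widehat M\rangle=0$. Hence

$$
\xi\operatorname{tr}A_-=\kappa\langle A_-,K(A_+)\rangle-\kappa\langle A_-,K(A_-)\rangle\le0.
$$

Thus $A\succeq0$, and $\kappa\Lambda\le2\mu$ follows.

Let $u$ be a unit eigenvector of $A$ with eigenvalue $\lambda$. Applying (D2) to $uu^\top$ and $A-\lambda uu^\top$ gives

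$$
u^\top\widehat Mu\ge\tfrac13-\kappa\lambda/h.\tag{13}
$$

If $\lambda=0$, then $u$ is orthogonal to every $z$, and the left side vanishes. This is impossible, so $A\succ0$.

Suppose $z_0\ne0$, and take $\lambda=\|z_0\|^2$. Since $\kappa\lambda\le\omega<h/3$, (13) shows that $\widehat M$ has positive trace on the $\lambda$-eigenspace. But that trace equals $\lambda\big(\nu\{\|z\|^2=\lambda\}-1\big)\le0$. Hence $z_0=0$.

Finally, $\operatorname{tr}\widehat M\le\Lambda$ because $\nu$ has mass at most $1$. Then (13) with $\lambda=\Lambda$ gives $\Lambda(1+\beta/h)\ge\frac13$, so $\Lambda\ge\frac14$. ∎

### A.4 Proof of Theorem A.1

Put

$$
\alpha_*=\tfrac q2p^{-d-1},\qquad C_1=1+\max\left\{\frac{2\mu p^d}\beta,\ \frac{4\big(d+2\sqrt{d\mu/h}\big)}{\alpha_*}\right\}.
$$

Call round $t\ge0$ *good* if all splits so far were negative splits of neuron $0$, and at the end of the round

$$
\theta_0=0,\qquad A\succ0,\qquad \tfrac15\le\lambda_{\max}(A)\le C_1,\qquad |G_m(S_j)|<|G_m(S_0)|\ \text{ for all }j\ne0.
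$$

Round $0$ refers to the initial network, which is stationary because $\sigma'(0)=0$. After a good round, $S_0=2\beta\tau A\succ0$, so the next split is again a negative split of neuron $0$.

At the end of a good round, (11) gives $\|z_j\|^2\le2C_1$. Hence $V=O(\tau^2/s)$, and $N=O(V)$ because $U_0=0$. Also $R=O(\tau/s)$, so $\Delta=O(\tau/s)$. By (5),

$$
L-L_\infty=O(\tau^2/s).\tag{14}
$$

We claim that all rounds of all descent runs are good. Otherwise, along a subsequence of the laws, choose a run and its first round $t$ that is not good. The index $t$ may depend on the law. The network at the end of that round is trapped and has $s=p^t$. It satisfies (14), by (4) if $t=0$, and by monotonicity from round $t-1$ otherwise. We pass to further subsequences as needed.

**Step 1: compactness.** Combining (6) and (14) gives

$$
\|z_0\|=O(1),\qquad \sum_j\alpha_j\|z_j\|^4=O(1),\qquad \|I-\widehat M\|=O(s^{-1/2})+o(1).
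$$

If $s$ is bounded, then $A$ is bounded by (10). If $s\to\infty$, then $\widehat M\to I$, and (11) gives

$$
A\widehat M=\sum_j\alpha_j(Az_j)z_j^\top-(Az_0)z_0^\top=O(1).
$$

So $A$ is bounded in this case too. By (11), all the $z_i$ are bounded.

We may therefore assume that $A$, $\kappa$, $z_0$ and $\nu=\sum_j\alpha_j\delta_{z_j}$ converge. By (8)–(11), the limit satisfies the hypotheses of Lemma A.3. Thus eventually $\lambda_{\min}(A)$ is bounded away from zero and $\Lambda=\lambda_{\max}(A)\ge\frac15$.

Equation (11) now shows that every nonzero $z_i$ is bounded away from zero. Since $z_0\to0$, we have $z_0=0$ exactly. No negative neuron lies at $0$, since its Hessian block would be $-2\beta\tau\alpha_jA\prec0$.

**Step 2: the bound $\Lambda\le C_1$.** If $t\le d$, this follows from $\kappa\ge\beta p^{-d}$ and the limiting bound $\kappa\Lambda\le2\mu$.

If $t>d$, choose one negative neuron born in each of the last $d+1$ rounds. Each has $\alpha_j\ge\alpha_*$. We show that one of them has $\|z_j\|^2\ge\Lambda/4$.

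Suppose not. Choose a unit vector $(\eta_j)\in\mathbb R^{d+1}$ with $\sum_j\eta_j\sqrt{a_j}\,\theta_j=0$, and a top unit eigenvector $u$ of $A$. Move these neurons with velocities $\dot\theta_j=\eta_ju/\sqrt{a_j}$. Since $\sigma'(z)=2z+O(z^3)$, the leading term of $\dot f$ cancels, leaving

$$
\dot f=O\big(\sqrt s\,(\tau/s)^{3/2}\big).
$$

By (12), the second derivative of the loss in this direction is

$$
\sum_j\frac{\eta_j^2}{a_j}u^\top S_ju+\mathbb E\dot f^2\le-\frac{2\beta\tau}s\left(\frac\Lambda4-o(1)\right)+O\left(\frac{\tau^3}{s^2}\right)<0.
$$

This contradicts Definition 3.2. Hence, using (8),

$$
\alpha_*\Lambda/4\le\operatorname{tr}\widehat M\le d+2\sqrt{d\mu/h}+o(1),
$$

which gives $\Lambda\le C_1$.

**Step 3: the steepest neuron.** Suppose some $j\neq0$ has $|G_m(S_j)|\ge|G_m(S_0)|$. Pass to the limit, with $z_j\to z\ne0$ and $\alpha_j\to\alpha$. Then $z$ is an eigenvector of $A$ with eigenvalue $\lambda=\|z\|^2\in(0,\Lambda]$.

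After division by $2\beta\tau$, the matrices $S_0$ and $S_j$ tend to $A$ and $\alpha(\lambda I+2zz^\top-A)$. For the second of these,

$$
\lambda^+=2\alpha\lambda,\qquad \lambda^-\le\alpha(\Lambda-\lambda).
$$

If $m\ge3$, then $\alpha\le k/2$. By (1), the limiting value of $|G_m|/p$ is $k\Lambda$ for neuron $0$. For neuron $j$ it is at most

$$
\alpha(\Lambda-\lambda+2k\lambda)\le\tfrac k2\max(1,2k)\Lambda<k\Lambda.
$$

This is a contradiction.

If $m=2$, then $\alpha\le k$, so $\lambda^-<k\Lambda$. By (1) we must therefore have $2\alpha\lambda\ge\Lambda$. It follows that $\kappa\Lambda\le2\omega$, and so

$$
\|I-\widehat M\|\le\kappa\|A\|/h\le2\sqrt d\,\omega/h=\tfrac16.
$$

Since $\widehat M\succeq\alpha zz^\top$, we get $2\alpha\lambda\le\frac73$. But $\Lambda\ge\operatorname{tr}\widehat M\ge\frac56d\ge\frac52$, again a contradiction.

Steps 1–3 show that round $t$ is good, which proves the claim.

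**Step 4: conclusions.** Property (ii) holds with $\rho_0=2\beta\tau/5$. Property (iii) follows from (4), (6), (14) and the positive lower bound on $L_\infty$. At the initial network the Hessian is $S_0\succ0$, so that network is a strict local minimum.

To continue a finite run, split with a small step that strictly decreases the loss along the whole splitting segment. Consider the component of the open set $\{L<L_t\}$ that contains the result. It is path-connected, and it is trapped and hence bounded. The loss equals $L_t$ on its boundary, so the component contains a local minimum. This proves (i). ∎

## B Construction of the Datasets

Write $J(X)=\operatorname{tr}(X)I$.

### B.1 Proof of Theorem 3.3

Let $D=d+1$, and identify $\mathbb R^d$ with $\mathbf 1^\perp\subset\mathbb R^D$. Let $\pi_1,\dots,\pi_D$ be the projections of the coordinate vectors, which are the vertices of a regular simplex. Take the uniform law on the following $n$ points:

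- the edges $\pi_a-\pi_{a'}$ for $a<a'$, with $\zeta=n/3$;
- the vertices $\pi_a$, with $\zeta=-Dn/3$;
- $n-\binom{d+2}2$ copies of the origin, with $\zeta=0$.

**Property (D1).** For $v\perp\mathbf 1$,

$$
\sum_{a<a'}(v_a-v_{a'})^2=D\|v\|^2,\qquad \sum_{a<a'}(v_a-v_{a'})^4=D\sum_av_a^4+3\|v\|^4.
$$

These two identities give (D1).

**Property (D2).** For symmetric $X$ with $X\mathbf 1=0$,

$$
\sum_{a<a'}(X_{aa}+X_{a'a'}-2X_{aa'})^2=2\|X\|^2+D\sum_aX_{aa}^2+(\operatorname{tr}X)^2.
$$

With $T(X)=\sum_aX_{aa}\pi_a\pi_a^\top$, it follows that

$$
nH=2\,\mathrm{Id}+(D+1)T+J.
$$

From $(\pi_a^\top\pi_{a'})^2=(1-2/D)\delta_{aa'}+D^{-2}$ we obtain

$$
T^2=(1-2/D)T+D^{-2}J,\qquad TJ=JT=(1-1/D)J,\qquad J^2=dJ.
$$

The same formula shows that $T$ has operator norm $1-1/D$. Multiplying out verifies that $H^{-1}=K+\gamma J$, where

$$
K=\frac n2\left(\mathrm{Id}-\frac{D(D+1)}{(D+2)(D-1)}T\right),\qquad \gamma\mu=\frac{3D+1}{2D(D+2)}\le\frac13.
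$$

The subtracted operator has norm $(D+1)/(D+2)<1$, so $K$ is positive semidefinite. If $X,Y\succeq0$ and $XY=0$, then $\langle X,Y\rangle=0$ and $\langle X,T(Y)\rangle=\sum_aX_{aa}Y_{aa}\ge0$. This proves (D2).

The empirical law depends continuously on the dataset. Theorem A.1 therefore gives a nonempty open set of datasets satisfying (i)–(iii).

**Exact fitting.** Restrict to the open dense subset in which the inputs are pairwise linearly independent. Suppose $\sum_\ell c_\ell\sigma(\theta^\top x_\ell)=0$ for all $\theta$, and fix $\ell$. For each $\ell'\ne\ell$, differentiate once in a direction orthogonal to $x_{\ell'}$ but not to $x_\ell$. This gives $c_\ell\sigma^{(n-1)}\equiv0$, so $c_\ell=0$. Thus the neuron outputs span $\mathbb R^n$, and $n$ neurons fit any labels.

**Initialization.** Suppose $\sigma'(z)\neq0$ for $z\ne0$, so that $\psi'>0$ after normalization. For one neuron with $\|\theta\|\le B$, write $u=(\theta^\top x)^2$. Using $\mathbb E[ru]=0$ and $M^*\succeq0$,

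$$
\tfrac12\theta^\top\nabla L=\mathbb E\big[(\psi(u)+x^\top M^*x)\psi'(u)u\big]+\mathbb E\big[r(\psi'(u)-1)u\big]\ge\big(c_B-C_B\mathbb E|r|\big)\|\theta\|^4.
$$

The positive constants $c_B,C_B$ do not depend on $\beta$. Near $\mathcal D_{\beta,\tau}$, we have $\mathbb E|r|\le\beta\,\mathbb E|\zeta|/|b|$. For small $\beta$ the bracket is therefore positive, and gradient flow converges to $0$. ∎

### B.2 Proof of Theorem 3.4

For $x$ uniform on the unit ball, rotation invariance gives

$$
H=\frac\mu{d(d+2)}(2\,\mathrm{Id}+J),\qquad H^{-1}=\frac{d(d+2)}{2\mu}\left(\mathrm{Id}-\frac J{d+2}\right).
$$

So (D2) holds with $K=H^{-1}$ and $\gamma=0$. The function

$$
\zeta_0=\|x\|^4-\frac{\mathbb E\|x\|^6}{\mathbb E\|x\|^4}\|x\|^2
$$

satisfies $\mathbb E[\zeta_0\|x\|^2]=0$ and $\mathbb E[\zeta_0\|x\|^4]=\mathbb E\zeta_0^2>0$. By rotation invariance, a positive multiple of $\zeta_0$ satisfies (D1).

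The labels of $\mathcal D_{\beta,\tau}$ then have the stated form. Almost surely, the empirical laws converge weakly to $\mathcal D_{\beta,\tau}$, and the inputs are pairwise linearly independent. Theorem A.1 and the exact-fitting argument above complete the proof. ∎

## C Convergence Analysis below the Threshold

*Proof of Theorem 3.5.* The weighted mean displacement of every scheme is zero. A split therefore changes each output by at most $CW\epsilon^2$, and this change differs from its second-order term by at most $CW\epsilon^3$. Here $C$ depends only on $\sigma$, $c$ and $\max_\ell\|x_\ell\|$. Enlarging $C$, the change in the loss is at most

$$
-\tfrac12|G|\epsilon^2+CW\sqrt L\,\epsilon^3+CW^2\epsilon^4.
$$

For small $\epsilon_*$ and any step up to (2), this is at most $-\frac14|G|\epsilon^2$. This proves the first assertion.

Now assume that the $x_\ell x_\ell^\top$ are independent and that $\inf|\sigma''|>0$. As in [1], the spectral radius of each $S_i$ is at least a constant times $|w_i|\sqrt L$. By (1), the steepest neuron has $|G|\ge c_0W\sqrt L$ for a constant $c_0>0$. Since $L\le L_0$, step (2) decreases the loss by at least

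$$
\frac{\epsilon_*^2}4\min\left\{\frac{|G|^3}{W^2L},\ \frac{G^2}{W^2}\right\}\ge c_1\min(1,W)\,L
$$

for a constant $c_1>0$.

After $t$ rounds there are at most $3t+1$ neurons, and their weights sum to $1$. Hence $W\ge1/(3t+1)$, and the divergence of the harmonic series gives $L_t\to0$.

If $m\ge3$ and $c\ge3$, every split has a copy of relative weight at least $p/2\ge1$. Then $W\ge1$ throughout, and $L_t\le(1-c_1)^tL_0$. ∎
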